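# Performance Guarantees of Distributed Admission Control Beyond Primary Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each link of a wireless network asks to be active for a given fraction of the time, and a conflict graph records which links cannot be active together. Ganesan proved that under primary interference, where the conflict graph is a line graph, the demands within distance $d$ suffice to decide admission within a factor $(2d+3)/(2d+2)$ of optimal. Here, with distance measured in the conflict graph, the factor $(2d+1)/(2d)$ is obtained for every claw-free conflict graph and every $d\ge1$. No deterministic distance-$d$ algorithm does better on this class. All classes defined by one forbidden induced subgraph $F$ are then classified. The best factor tends to $1$ as $d\to\infty$ if and only if every component of $F$ is a path, or a path with one pendant vertex attached. If such an $F$ is connected and is not a path, the best factor is exactly $(2d+1)/(2d)$ for all large $d$.

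**Index terms** — wireless networks, distributed algorithms, admission control, fractional chromatic number, independent set polytope, claw-free graphs, forbidden induced subgraphs

## 1. Introduction

A network that promises bandwidth to its links must first check that the promises can be kept together. In a wireless network this is a global question, because a chain of interfering links can connect distant demands. A distributed admission rule sees only nearby demands, so it has to leave some capacity unused as a safety margin. The question is how small the margin can be.

Ganesan [16] answered this question for primary interference, where links conflict only when they share a node. With information from a ball of radius $d$, the loss is a factor of $(2d+3)/(2d+2)$, whatever the size of the network. The proof uses Edmonds' description of the matching polytope and is specific to line graphs. Extending the result to other conflict graphs is the first direction proposed in the conclusion of [16].

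The present paper extends the guarantee to all claw-free conflict graphs, with the sharp constant. It then determines exactly which forbidden induced subgraphs allow the margin to vanish as $d$ grows.

### 1.1. Model and Problem Formulation

Throughout, $G$ is a finite simple conflict graph whose vertex set $V$ is the set of links. Vertex sets are identified with their characteristic vectors, and $x(A)=\sum_{v\in A}x(v)$. The independence number is $\alpha(G)$, and $N(\cdot)$ and $N[\cdot]$ denote open and closed neighborhoods.

A *schedule* assigns nonnegative durations to independent sets. For a demand vector $\tau\in\mathbb R_{\ge0}^V$, let $T^*(G,\tau)$ be the least total duration of a schedule in which each $v$ is active for time at least $\tau(v)$. This is the weighted fractional chromatic number. The demand is *feasible* if $T^*(G,\tau)\le1$, that is, if it lies in the independent set polytope $P_I(G)$.

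Let $B_d(v)$ be the set of vertices within distance $d$ of $v$ in $G$. Define
$$T_d^*(G,\tau)=\max_{v}T^*(G[B_d(v)],\tau),\qquad \rho_d(G)=\max_{\tau\ne0}\frac{T^*(G,\tau)}{T_d^*(G,\tau)}.$$
Deleting vertices or edges cannot increase $T_d^*$. Lemma 5 shows that $\rho_d(G)$ is the best factor attainable on $G$ by a deterministic distance-$d$ algorithm.

In [16], balls are taken in the network graph. Under primary interference, a ball of radius $d$ of either kind lies in a ball of radius $d+1$ of the other kind.

A graph is *$F$-free* if it has no induced copy of $F$. The tree $S_{i,j,k}$ consists of three paths of lengths $i,j,k\ge1$ with a common end. Thus $S_{1,1,1}$ is the claw, and $S_{1,i,j}$ is a path with a pendant vertex attached to an inner vertex.

### 1.2. Summary of Results

1. *Claw-free conflict graphs.* For every claw-free $G$ and every $d\ge1$, one has $\rho_d(G)\le(2d+1)/(2d)$ (Theorem 6). The constant is best possible for each $d$ (Proposition 11). Radius $d+1$ therefore gives, on all claw-free graphs, the factor that [16] obtains with radius $d$ on line graphs. The gain is in scope: in the setting of [16] the factor itself cannot be lowered (Section 3.2).

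2. *Conflict graphs containing claws.* The same sharp bound holds for $S_{1,t,t}$-free graphs when $d\ge36t+98$ (Theorem 15). This follows from a structure theorem for these graphs (Theorem 14).

3. *A classification.* The best factor for $F$-free graphs is $1+O(1/d)$ if every component of $F$ is a path or some $S_{1,i,j}$. For every other $F$ it stays bounded away from $1$ (Theorem 17).

Section 2 reviews earlier work. Section 3 treats claw-free graphs, Section 4 proves the classification, and Section 5 concludes.

## 2. Related Work

The closest result is the distance-$d$ theorem of [16], whose proof builds on the work of Gerke and McDiarmid [18] on the imperfection ratio. Ganesan [17] later analyzed the distance-$1$ algorithm under $2$-hop interference.

Some bounds that do not improve with $d$ are known beyond line graphs. Coulonges, Pêcher and Wagler [10] bounded the imperfection ratio of quasi-line graphs by $3/2$. Reed's inequality $\chi_f\le(\Delta+1+\omega)/2$ [21] immediately gives the case $d=1$ of Theorem 6, so the new content of that theorem is the range $d\ge2$. For arbitrary graphs, distributed algorithms can approximate the fractional chromatic number within $1+\varepsilon$, using a number of rounds that grows with the graph [2].

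Section 3 relies on the structure theorems of Chudnovsky and Seymour [7, 8]. The independent set polytope is described for quasi-line graphs in [12], and for claw-free graphs with $\alpha\ge4$ and no $1$-join in [15]. Two techniques are borrowed from this literature: deleting edges inside homogeneous pairs of cliques [12], and replacing strips by matching gadgets [13]. Averaging over deleted layers is the shifting technique [1].

Section 4 uses modules and clique cutsets to reduce to claw-free graphs. This follows the approach of Brandstädt, Lozin and Mosca [4] and of Lozin, Milanič and Purcell [20], who studied graphs excluding holes with a pendant vertex. The boundary found here differs from the one for centralized optimization. Maximum weight independent set has a quasi-polynomial approximation scheme whenever any $S_{i,j,k}$ is excluded [6], whereas excluding $S_{2,2,2}$ is not enough for local admission control.

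## 3. A Distributed Algorithm for Claw-Free Conflict Graphs

### 3.1. Preliminaries

Two standard facts will be used [9]. In a perfect graph, $T^*$ is the largest demand of a clique. If a graph is obtained by gluing two graphs along a clique, possibly empty, then $T^*$ is the larger of its values on the two pieces.

**Lemma 1.** *Suppose that $T^*(G[X_i],\tau)\le c$ for $i=1,\dots,m$, and that every vertex lies in at least $k\ge1$ of the sets $X_i$. Then $T^*(G,\tau)\le cm/k$.*

*Proof:* Scale the $m$ schedules by $1/k$ and run them in turn. ∎

A *module* is a vertex set $M$ such that each outside vertex is adjacent to all or none of $M$. A graph is *prime* if it has no module with $2\le|M|<|V|$. A vertex is *simplicial* if its neighbors form a clique.

For fixed $d$, call $G$ *critical* if $\rho_d(G)>1$ and every proper induced subgraph has a smaller value of $\rho_d$. To bound $\rho_d$ on a class closed under induced subgraphs, it suffices to consider the critical members.

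**Lemma 2.** *Let $d\ge2$ and let $G$ be critical.*

*(a) $G$ is connected and prime, has radius greater than $d$, and has no clique cutset and no simplicial vertex.*

*(b) There are a demand $\tau$ with $T_d^*(G,\tau)=1$ and a facet $y\cdot x\le\beta$ of $P_I(G)$ such that $y\cdot\tau=\rho_d(G)\beta$ and all entries of $y$ are positive.*

*(c) Call an independent set $I$* tight *if $y(I)=\beta$. An affine function that vanishes on all tight sets and omits some variable is identically zero. In particular, every clique is missed by some tight set.*

*(d) Every tight set has at least $d+1$ vertices, and $V$ is not a union of three cliques.*

*Proof:* (a) The gluing fact gives connectivity and excludes clique cutsets. Radius at most $d$ would give $\rho_d(G)=1$. So $G$ is not complete, and the neighborhood of a simplicial vertex would be a clique cutset.

Suppose $M$ is a module with $2\le|M|<|V|$. Delete all of $M$ except one vertex, and give that vertex the demand $T^*(G[M],\tau)$. This preserves $T^*$ for every induced subgraph containing $M$, since the time during which $M$ is active can be filled with any schedule for $M$. As $G$ is connected and $d\ge2$, every ball contains $M$ or misses it. Hence $T^*$ is unchanged and $T_d^*$ does not increase, contrary to criticality.

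(b) Choose $\tau$ attaining $\rho=\rho_d(G)$, with $T_d^*(G,\tau)=1$. Then $\tau/\rho$ lies on a facet with $y\ge0$ and $\beta>0$. If $y(v)=0$, the same inequality shows that $\rho_d(G-v)\ge\rho$.

(c) The tight sets affinely span the hyperplane of the facet, so the function is a multiple of $\beta-y\cdot x$, which involves every variable. For a clique $K$, apply this to $1-x(K)$.

(d) A tight set $I$ is maximal, so $N[I]=V$. Suppose $I$ splits into nonempty parts $I_1,I_2$ with no common neighbor. Then $N[I_1]$ and $N[I_2]$ partition $V$. Every independent set $J$ satisfies $y(J\cap N[I_i])\le y(I_i)$, since $J\cap N[I_i]$ can replace $I_i$ in $I$. For tight $J$ both inequalities are equalities, contradicting (c).

Therefore $I$ can be made connected by adding at most $|I|-1$ vertices. The resulting connected dominating set has at most $2|I|-1$ vertices, and so has radius at most $|I|-1$. Thus $G$ has radius at most $|I|$, and $|I|\ge d+1\ge3$. If three cliques covered $V$, every tight set would meet each of them, contradicting (c). ∎

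By (d), a graph covered by three cliques has $\rho_d=1$ for all $d\ge2$.

A *fuzzy circular interval graph* is represented by a map from $V$ to a circle and a family of closed arcs, none containing another and no two sharing an endpoint. Adjacent vertices are mapped into a common arc. Two vertices mapped into a common arc are adjacent, except possibly when they are mapped to its two different endpoints. Using a line in place of the circle gives a *fuzzy linear interval graph*. A graph is *quasi-line* if each neighborhood is a union of two cliques.

A *strip decomposition* of $G$ consists of a loopless multigraph $H$ with at least two edges and no isolated node, a partition of $V$ into *strips* $V_e$ for $e\in E(H)$, and nonempty *ends* $A_{e,u},A_{e,v}\subseteq V_e$ for each $e=uv$. These satisfy the following conditions.

- For each node $u$, the set $K_u=\bigcup_{e\ni u}A_{e,u}$ is a clique. Every edge between different strips lies in some $K_u$.
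- Either $|V_e|=1$, or the two ends of $V_e$ are disjoint.
- The neighbors in $V_e\setminus A_{e,u}$ of any vertex of $A_{e,u}$ form a clique.

The *interior* of a strip consists of its vertices in neither end.

**Theorem 3** (Chudnovsky and Seymour [7, Theorem 7.2], [8]). *Let $G$ be a connected claw-free graph that has no clique cutset and is not covered by three cliques. Suppose that $\alpha(G)\ge4$ or that $G$ is quasi-line. Then $G$ is a fuzzy circular interval graph, or it has a strip decomposition in which each strip is of one of the following types.*

*(i) It is a single vertex.*

*(ii) Adding two new vertices whose neighborhoods are the two ends gives a fuzzy linear interval graph, with the new vertices strictly leftmost and rightmost.*

*(iii) Its interior is a clique.*

*(iv) It has radius at most $2$, and each interior vertex has a neighbor in an end.*

This is a weakened form of the cited theorems. In the notation of [7], thickenings of members of $\mathcal S_1$ and $\mathcal S_7$ have $\alpha\le3$, and a strip with fewer than two nonempty ends yields a clique cutset. Among strips with two ends, $\mathcal Z_1$ gives (ii), $\mathcal Z_2,\mathcal Z_3,\mathcal Z_4$ give (iii), and $\mathcal Z_5$ gives (iv), with center $v_9$. A vertex lying in both ends is treated as a separate strip. The quasi-line theorem [8] produces only types (i) and (ii).

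**Theorem 4** (Fouquet [14]). *In a connected claw-free graph with $\alpha\ge3$, each neighborhood is a union of two cliques or contains an induced $5$-cycle.*

### 3.2. A Distance-$d$ Distributed Algorithm

In a *deterministic distance-$d$ algorithm*, each link $v$ accepts or rejects on the basis of the demands in $B_d(v)$. It may even know the whole graph $G$. A demand vector is admitted if all links accept, and admitted vectors must be feasible. The algorithm is *within a factor $c$ of optimal* if it admits every $\tau$ with $T^*(G,\tau)\le1/c$.

The *threshold rule* with parameter $c$, modeled on [16], lets $v$ accept exactly when $T^*(G[B_d(v)],\tau)\le1/c$.

**Lemma 5.** *If $c\ge\rho_d(G)$, the threshold rule admits only feasible demands and is within a factor $c$ of optimal. If $c<\rho_d(G)$, no deterministic distance-$d$ algorithm is within a factor $c$ of optimal on $G$.*

*Proof:* The first claim follows from $T_d^*\le T^*\le\rho_d(G)T_d^*$. For the second, take an algorithm within a factor $c$ of optimal, and let $T_d^*(G,\tau)\le1/c$. For any $v$, setting the demands outside $B_d(v)$ to zero gives a vector that must be admitted. Link $v$ cannot distinguish this vector from $\tau$. So all links accept $\tau$, and $\tau$ is feasible. Hence $\rho_d(G)\le c$. ∎

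The proof applies equally to the balls of [16]. On the network $C_{2d+3}$ it shows that no deterministic algorithm using those balls improves on $(2d+3)/(2d+2)$.

### 3.3. Performance Analysis

**Theorem 6.** *Let $G$ be claw-free and let $d\ge1$. Every demand vector satisfies*
$$T^*(G,\tau)\le\frac{2d+1}{2d}\,T_d^*(G,\tau).$$
*Thus $\tau$ is feasible if $T^*(G[B_d(v)],\tau)\le 2d/(2d+1)$ for all $v$, and this condition is within a factor $(2d+1)/(2d)$ of optimal.*

Four lemmas prepare the proof.

**Lemma 7.** *Let $d\ge1$. A fuzzy linear interval graph has $\rho_d=1$, and a fuzzy circular interval graph has $\rho_d\le(2d+1)/(2d)$.*

*Proof:* Let $T_d^*(G,\tau)\le1$, and let $c$ be the asserted bound. Fix weights $y\ge0$, and let $\beta$ be the largest weight of an independent set. By duality it suffices to prove $y\cdot\tau\le c\beta$.

Consider an arc, and let $X,Y$ be the vertex sets mapped to its first and last endpoints. If $X\times Y$ contains a nonadjacent pair, let $\mu$ be the largest weight of such a pair, and delete all $X$–$Y$ edges whose two vertices have total weight at most $\mu$. This preserves $\beta$. Indeed, each outside vertex is adjacent to all or none of $X$, and likewise of $Y$, so a newly nonadjacent pair can be replaced by the old pair of weight $\mu$. Doing this for every arc gives a spanning subgraph $G'$. It suffices to prove $T^*(G',\tau)\le c$.

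Order the vertices by position, listing each $X$ by increasing weight and each $Y$ by decreasing weight. Every edge of $G'$ then lies in a clique of consecutive vertices. In the linear case $G'$ is therefore a proper interval graph. It is perfect, so $T^*(G',\tau)\le1$.

In the circular case, assume that $G'$ is not complete, and index its vertices by the integers modulo $n=|V|$. For $i\in\mathbb Z$, let $f(i)$ be the largest $j$ such that $i,\dots,j$ form a clique. Then $f$ is nondecreasing, $i\le f(i)<i+n$, and $f(i+n)=f(i)+n$. The induced map modulo $n$ has a periodic point. So there is a sequence $i_{k+1}=f(i_k)$ with $i_m=i_0+qn$ for some $m\ge1$ and $q\ge0$. The intervals $(i_k,i_{k+1}]$ with $0\le k<m$ cover each vertex exactly $q$ times.

Suppose $q/m\le1/(2d+1)$. Deleting $(i,f(i)]$ leaves a proper interval graph in the order $f(i)+1,\dots,i+n$, because $f$ is nondecreasing. Apply Lemma 1 to the complements of the $m$ intervals. This gives $T^*(G',\tau)\le m/(m-q)\le c$.

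Suppose $q/m>1/(2d+1)$. The interval $(i_k,i_{k+2d}]$ lies in the ball of radius $d$ about $i_{k+d}$. If one such interval covers all vertices, then $T^*(G',\tau)\le1$. Otherwise each vertex lies in exactly $2dq$ of these $m$ intervals, and $T^*(G',\tau)\le m/(2dq)<c$. ∎

**Lemma 8.** *Let $G$ be connected and claw-free, with $\alpha(G)=3$ and radius at least $3$. If $G$ is not quasi-line, then $\rho_2(G)\le5/4$.*

*Proof:* By Theorem 4, some $N(a)$ contains an induced cycle $C=c_1\cdots c_5$. Choose a shortest path $a,b,w,u$ of length $3$. Then $u$ has no neighbor on $C$.

The vertex $w$ has a neighbor on $C$. This is clear if $b\in C$. Otherwise the non-neighbors of $b$ on $C$ form a clique, as there is no claw at $a$. So $b$ has two nonadjacent neighbors on $C$, and $w$ is adjacent to one of them, as there is no claw at $b$.

Call $c_i$ *near* if it has a common neighbor with $u$. Some $c_i$ is near. By claw-freeness, any such common neighbor has exactly two neighbors on $C$, and they are consecutive.

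Suppose $c_1$ is near. By symmetry, let $w'$ be adjacent to $u,c_1,c_2$. Take any $z\notin B_2(c_1)$; at least one exists. It is not adjacent to $w'$, $c_2$ or $c_5$. The sets $\{w',c_3,c_5\}$ and $\{u,c_2,c_5\}$ are independent, so $z$ is adjacent to $c_3$ and $u$. Hence its neighbors on $C$ are exactly $c_3,c_4$, and both are near.

Repeating the argument shows that every $c_i$ is near, and that each vertex outside $B_2(c_i)$ has exactly the neighbors $c_{i+2},c_{i+3}$ on $C$. Every vertex thus lies in at least four of the five balls $B_2(c_i)$. Apply Lemma 1. ∎

Now let $d\ge2$, let $G$ be a critical claw-free graph with a strip decomposition, and take $y,\beta$ from Lemma 2. The *state* of an independent set $I$ on $e=uv$ is
$$(a_e,b_e)=(|I\cap A_{e,u}|,\ |I\cap A_{e,v}|)\in\{0,1\}^2.$$
Given $\kappa_e\in\{0,1\}$, put $\epsilon_e(I)=0$ if $a_e+b_e\equiv\kappa_e\pmod2$, and $\epsilon_e(I)=1$ otherwise.

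**Lemma 9.** *After a positive rescaling of $(y,\beta)$, there are $\kappa_e\in\{0,1\}$ and affine functions $s_e$ of the variables in $V_e$ such that $|V(H)|+\sum_e\kappa_e$ is odd, $s_e\ge\epsilon_e$ on independent sets, and*
$$\beta-y\cdot x=\sum_{u\in V(H)}\bigl(1-x(K_u)\bigr)+\sum_{e\in E(H)}s_e(x)-1.\tag{1}$$

*Proof:* For a strip $e=uv$, let $w_{ab}$ be the largest weight of an independent subset of $V_e$ whose state is coordinatewise at most $(a,b)$. Replace $e$ in $H$ by a weighted gadget.

- If $w_{11}+w_{00}\ge w_{10}+w_{01}$, put $\kappa_e=0$. Use an edge $uv$ of weight $w_{11}-w_{00}$, and pendant edges at $u$ and $v$ of weights $w_{10}-w_{00}$ and $w_{01}-w_{00}$.
- Otherwise put $\kappa_e=1$. Use a new node $m_e$, edges $um_e$ and $vm_e$ of weights $w_{10}-w_{00}$ and $w_{01}-w_{00}$, and a pendant edge at $v$ of weight $w_{11}-w_{10}$.

Represent state $00$ by the empty matching. In the first gadget, represent $10$ and $01$ by the pendant edges, and $11$ by $uv$. In the second, represent $10$ by $um_e$, $01$ by $vm_e$, and $11$ by $um_e$ together with the pendant edge.

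The representative of $(a,b)$ has weight $w_{ab}-w_{00}$, and no matching of the gadget covering the same subset of $\{u,v\}$ is heavier. Every independent set $I$ therefore gives a matching $M(I)$ of the gadget graph, and the maximum weight of a matching is $\nu=\beta-\sum_e w^e_{00}$. Moreover,
$$\beta-y(I)=\bigl(\nu-w(M(I))\bigr)+\sum_e\bigl(w^e_{a_eb_e}-y(I\cap V_e)\bigr).$$

By Edmonds' theorem [11], the matching polytope is defined by nonnegativity, the degree constraints, and the constraints that an odd node set $U$ spans at most $(|U|-1)/2$ edges. By duality, $\nu-w(M)$ is a fixed nonnegative combination of their slacks. Only sets $U$ in which every node has two distinct neighbors are needed: if $p\in U$ has no neighbor in $U$ other than possibly $q$, then the constraint for $U$ follows from that for $U\setminus\{p,q\}$ and the degree constraint at $q$.

Such a set $U$ contains no pendant node, and it contains $m_e$ only together with both nodes of $e$. Let $W_U=U\cap V(H)$. Let $E_U$ be the set of strips whose edge $uv$ or path $um_ev$ lies in $U$. Then $|U|=|W_U|+\sum_{e\in E_U}\kappa_e$. For $e\in E_U$, the gadget contributes $(a_e+b_e+\kappa_e-\epsilon_e)/2$ edges of $M(I)$ inside $U$. Twice the slack of $U$ is thus $|W_U|-1-\sum_{e\in E_U}(a_e+b_e-\epsilon_e)$.

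The slack at a node $u$ of $H$ is $1-|I\cap K_u|$. Every remaining slack depends on one strip only. Consequently
$$\beta-y(I)=\sum_u\pi_u\bigl(1-|I\cap K_u|\bigr)+\sum_U\pi_U\Bigl(|W_U|-1-\sum_{e\in E_U}(a_e+b_e-\epsilon_e)\Bigr)+\sum_e h_e(I\cap V_e),$$
with nonnegative numbers $\pi_u,\pi_U$ and nonnegative functions $h_e$.

Put $\lambda_e=\sum_{U:\,e\in E_U}\pi_U$ and $g_e=h_e+\lambda_e\epsilon_e$. Taking $I\subseteq V_e$ in the last identity shows that $g_e$ is the restriction of an affine function. When $\lambda_e>0$, set $s_e=g_e/\lambda_e$, so that $s_e\ge\epsilon_e$. Then $\beta-y\cdot x$ is a nonnegative combination of the functions $1-x(K_u)$, the functions $g_e$ with $\lambda_e=0$, and the following functions with $\pi_U>0$:
$$\Phi_U(x)=|W_U|-1-\sum_{e=uv\in E_U}\bigl(x(A_{e,u})+x(A_{e,v})-s_e(x)\bigr).$$

All of these are affine and nonnegative on $P_I(G)$. Since $y\cdot x\le\beta$ is a facet, one of them is a positive multiple of $\beta-y\cdot x$, and so involves every variable. As $G$ is not complete and has at least two strips, it is some $\Phi_U$ with $E_U=E(H)$ and $W_U=V(H)$. This gives (1), and the parity claim holds because $|U|$ is odd. ∎

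**Lemma 10.** *In the setting of Lemma 9, each strip contains a path $R_e$ between its two ends whose number $\ell_e$ of edges satisfies $\ell_e\equiv\kappa_e\pmod 2$ and $\ell_e\le s_e(0)$.*

*Proof:* For any independent set, the number of missed cliques $K_u$ plus $\sum_e\epsilon_e$ is congruent to $|V(H)|+\sum_e\kappa_e$, and so is odd. By (1), on a tight set this number is $1$, and $s_e=\epsilon_e$ for all $e$.

Fix $e=uv$, and call an independent subset of $V_e$ a *zero* if $s_e$ vanishes on it. Tight sets missing $K_u$ and $K_v$ give a zero with $a_e=0$ and a zero with $b_e=0$.

Suppose all zeros have the same state. That state is $00$, and then $s_e=a_e+b_e$ on every tight set. By Lemma 2(c), $s_e(x)=x(A_{e,u})+x(A_{e,v})$ identically. Now (1) gives $y=0$ on $V_e$, a contradiction. Hence there are zeros $P,P'$ with different states. Both have $\epsilon_e=0$, so the states differ in both coordinates.

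If $|V_e|=1$, then $\kappa_e=0$, and the path of length $0$ will do. Otherwise $P\cup P'$ has exactly one vertex $p$ in $A_{e,u}$ and exactly one vertex $q$ in $A_{e,v}$, and both lie in $P\triangle P'$. The graph $G[P\triangle P']$ is bipartite and claw-free, so its degrees are at most $2$. By the last condition in the definition of a strip decomposition, $p$ and $q$ have degree at most $1$.

Let $R_e$ be the component of $p$. If $q\notin R_e$, exchanging $P$ and $P'$ on $R_e$ gives two independent sets with $\epsilon_e=1$ whose values of $s_e$ sum to $0$. This is impossible. So $R_e$ is a $p$–$q$ path. Its length is even exactly when the two states are $00$ and $11$, that is, when $\kappa_e=0$.

Write $s_e(x)=s_e(0)-z\cdot x$. By (1), $z=y>0$ on the interior of the strip. Removing $p$ from the zero containing it makes $\epsilon_e=1$, so $z(p)\ge1$. Likewise $z(q)\ge1$. For an inner vertex $r$ of $R_e$, remove $r$ and exchange the two sets on the component of $R_e-r$ containing $p$. Both resulting sets have $\epsilon_e=1$, and their values of $s_e$ sum to $z(r)$. So $z(r)\ge2$. Therefore
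$$2s_e(0)=z(P)+z(P')\ge z(R_e)\ge2+2(\ell_e-1)=2\ell_e.\qquad∎$$

*Proof of Theorem 6:* Let $d=1$. By scaling and continuity, assume that $\tau$ is integral, and replace each $v$ by a clique of size $\tau(v)$. The new graph has $\omega\le T_1^*$. It also has $\Delta+1\le2T_1^*$, since closed neighborhoods in $G$ have independence number at most $2$. Reed's inequality [21] gives $T^*\le\frac32T_1^*$.

Let $d\ge2$, and suppose that $G$ is critical with $\rho_d(G)>(2d+1)/(2d)$. By Lemma 2, $\alpha(G)\ge d+1$. If $\alpha(G)=3$, then $d=2$, and $G$ is quasi-line by Lemma 8. So Theorem 3 applies. By Lemma 7, $G$ has a strip decomposition with strips of types (i)–(iv).

Take $\tau,y,\beta$ from Lemma 2, scaled as in Lemma 9. The restriction of $\tau$ to each strip is feasible. This follows from the radius for types (i) and (iv), from Lemma 7 for type (ii), and from Lemma 2(d) for type (iii). Thus $s_e(\tau)\ge0$. Also $\tau(K_u)\le1$, so (1) gives $y\cdot\tau\le\beta+1$. It follows that $\beta<2d$.

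Subdivide each edge $e$ of $H$ with $\ell_e$ new nodes. This gives a connected multigraph $\hat H$ with $n=|V(H)|+\sum_e\ell_e$ nodes. By Lemmas 9 and 10, $n$ is odd, and (1) at $x=0$ gives $n\le\beta+1$. Hence
$$n\le2d-1.$$
It remains to deduce that $G$ has radius at most $d$, which contradicts Lemma 2(a).

Identify the edges of $\hat H$ with the vertices of $D=\bigcup_eR_e$, and put $Z=D\cup\bigcup_uK_u$. Then $Z$ dominates $G$. In a strip of type (ii), the path $R_e$ together with the two added vertices spans the representation, so $R_e$ dominates the strip. In a strip of type (iii), an interior vertex without a neighbor in an end would be simplicial. The other types are immediate.

So it suffices to find $f\in D$ within distance $d-1$ of all of $Z$. If a node $u$ is within distance $d-2$ of an endpoint of $f$ in $\hat H$, then all edges of $\hat H$ at $u$ are within distance $d-1$ of $f$ in $G$. So is all of $K_u$, when $u\in V(H)$. If $\hat H$ has a spanning tree of diameter at most $2d-3$, a central edge of that tree is therefore a suitable $f$.

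Otherwise $n=2d-1$ and every spanning tree is a path, so no node has three distinct neighbors. Suppose a node $u$, necessarily in $V(H)$, has only one neighbor $u'$. If $u'\in V(H)$, then all strips at $u$ are single vertices in $K_{u'}$, and they are simplicial. If $u'\notin V(H)$, then $u$ lies on just one edge $e=uv$ of $H$, and $A_{e,v}$ is a clique cutset. Both are excluded. Hence $\hat H$ is a cycle of length $2d-1$, possibly with parallel edges.

If some node is not in $V(H)$, let $f$ be an edge opposite to it. All other nodes are within distance $d-2$ of an endpoint of $f$, so $f$ is suitable. If all nodes are in $V(H)$, then all strips are single vertices, and $G$ is the line graph of $\hat H$, which has radius $d-1$. ∎

**Proposition 11.** *For every $d\ge1$, the supremum of $\rho_d$ over claw-free graphs is exactly $(2d+1)/(2d)$.*

*Proof:* Let $G$ be the $k$th power of the cycle on $n=(2d+1)(k+1)-1$ vertices, and let all demands be $1$. This graph is claw-free and has $\alpha=2d$, so $T^*\ge n/(2d)$. Each ball of radius $d$ misses $k+2d-1\ge k$ consecutive vertices. It is thus the $k$th power of a path, and $T_d^*=k+1$. Let $k\to\infty$. ∎

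These examples are the conflict graphs of ring networks under $k$-hop interference.

The local computation is efficient. Maximum weight independent sets in claw-free graphs can be found in polynomial time [13]. So, for rational demands, the ellipsoid method [19] evaluates $T^*(G[B_d(v)],\tau)$ in time polynomial in the size of the local input.

## 4. Performance Under One Forbidden Induced Subgraph

### 4.1. Preliminaries

In this subsection $t\ge1$, $r=2t+5$, and $G$ is a connected, prime, $S_{1,t,t}$-free graph with no clique cutset. A *hole* is an induced cycle of length at least $4$. Given two vertices $o,o'$, a *track* is an induced $o$–$o'$ path, and the *depth* of a vertex is its distance to $\{o,o'\}$.

**Lemma 12.** *If a vertex $v$ of depth at least $r$ lies on a track, then each neighbor of $v$ lies on a track, and $v$ is not the center of a claw.*

*Proof:* Write $p_i$ for the consecutive vertices of a track $P$, and $N_P(z)=N(z)\cap P$. Since $G$ is $S_{1,t,t}$-free, the following holds.

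(∗) No vertex outside a track has a vertex of depth at least $t$ as its only neighbor on the track.

*Step 1. Let $z\notin P$ have depth at least $t+1$, with first neighbor $p_i$ and last neighbor $p_j$ on $P$. Then $i<j$, and*
$$N_P(z)=\{p_i,p_{i+1},p_{j-1},p_j\},\tag{2}$$
*unless $j=i+2$ and $N_P(z)=\{p_i,p_j\}$.*

By (∗), $i<j$. If $j\ge i+2$, replacing the vertices between $p_i$ and $p_j$ by $z$ gives a track. Call this *rerouting through $z$*. If $j\ge i+3$, apply (∗) to the new track. It shows that $z$ is adjacent to $p_{i+1}$ and $p_{j-1}$, and to no vertex strictly between them.

*Step 2. The exception in Step 1 does not occur if $z$ has depth at least $t+4$.*

Suppose $N_P(z)=\{p_{-1},p_1\}$. Let $W$ be the set of vertices outside $P-p_0$ whose neighbors in $P-p_0$ are exactly $p_{-1},p_1$. Each $m\in W$ can replace $p_0$, giving a track $P_m$. Let $M$ be the component of the complement of $G[W]$ that contains $p_0$ and $z$.

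As $M$ is not a module, some $w\notin M$ is adjacent to $m$ but not to $m'$, for two nonadjacent vertices $m,m'\in M$. Then $w\notin W\cup P$, and $w$ has depth at least $t+1$. By Step 1 it has a neighbor in $P-p_0$.

Suppose $w$ has neighbors on both sides of position $0$. By Step 1 for $P_m$, position $0$ is next to its first or last neighbor. Step 1 for $P_{m'}$ then forces the exceptional case, so $w\in W$, a contradiction. Hence its neighbors in $P-p_0$ all have, say, positive index. There are at least two of them, by Step 1 for $P_{m'}$. Reroute $P_m$ through $w$. The only neighbor of $m'$ on the new track is $p_{-1}$, contradicting (∗).

Steps 1 and 2 give the following rule.

(∗∗) If a vertex of depth at least $t+4$ lies outside a track and is adjacent to $p_k$, then it is adjacent to $p_{k-1}$ or $p_{k+1}$.

For the next step, let $p_0,p_1$ have depth at least $r-1$, so that (∗∗) applies to their neighbors. Put $P^-=\{p_i:i\le-1\}$ and $P^+=\{p_i:i\ge2\}$. Define three sets of vertices outside $P^-\cup P^+$.

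- $R$ consists of the neighbors of $p_0$ with a neighbor in $P^+$ and none in $P^-$.
- $L$ consists of the neighbors of $p_1$ with a neighbor in $P^-$ and none in $P^+$.
- $Y$ consists of the vertices $a\notin P$ with $N_P(a)=\{p_0,p_1\}$.

Note that $p_1\in R$ and $p_0\in L$.

*Step 3. The sets $L\cup Y$ and $R\cup Y$ are cliques, and each vertex of $Y$ lies on a track.*

Each $w\in R$ lies on a track containing $p_{-1},p_0,w$. By (∗∗), it is adjacent to all other vertices of $R\cup Y$. The same holds for $L$. Let $Y_0$ be the set of vertices of $Y$ that lie on a track and are adjacent to the rest of $Y$. It remains to show that $Y_0=Y$.

If $l\in L$ and $w\in R$ are nonadjacent, each $a\in Y$ lies on a track formed by part of $P^-$, then $l,a,w$, then part of $P^+$. Applying (∗∗) at $l$ shows that $a\in Y_0$. So assume that $K=L\cup R\cup Y_0$ is a clique, and suppose that $Y_0\ne Y$.

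Since $G-K$ is connected, it has a shortest path $q_0,\dots,q_k$ from $Y\setminus Y_0$ to a vertex with a neighbor in $P^-\cup P^+$. This path avoids $P$, and $k\ge1$. By minimality and (∗), the vertices $q_1,\dots,q_{k-1}$ have no neighbors on $P$.

Suppose $q_k$ has neighbors in both $P^-$ and $P^+$. If $k=1$, or if $q_k$ is adjacent to $p_0$ or $p_1$, then $q_k$ is within distance $2$ of $p_0$. Otherwise $q_k$ and a subpath of $P$ through $p_0$ form a hole, on which $q_{k-1}$ has just one neighbor. This hole has length at most $2t+1$, as $G$ is $S_{1,t,t}$-free, so $q_k$ is within distance $t$ of $p_0$. In all cases $q_k$ has depth at least $t$. After rerouting $P$ through $q_k$, the vertex $q_{k-1}$ contradicts (∗).

By symmetry, then, $q_k$ has no neighbor in $P^-$. As $q_k\notin R$, it is not adjacent to $p_0$. So $P^-,p_0,q_0,\dots,q_k$ and part of $P^+$ form a track. Applying (∗∗) at $p_0$ gives $q_0\in Y_0$, a contradiction.

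Now let $v=p_0$. A neighbor of $v$ outside $P$ either allows rerouting or has exactly two consecutive neighbors on $P$. In the second case Step 3 applies. This proves the first assertion of the lemma.

*Step 4. If $p_{-1}$ is next to $v=p_0$ on any track, then $N(v)\setminus N[p_{-1}]$ is a clique.*

By (∗∗), each member other than $p_1$ is adjacent to $p_1$. By (2), none has neighbors in both $P^-$ and $P^+$. So the set lies in $L\cup Y\cup R$. A member $w\in R$ is adjacent to all the others, by (∗∗) for a track containing $p_{-1},p_0,w$. The remaining members lie in the clique $L\cup Y$.

*Step 5. There is no claw with center $v$.*

Suppose there is one. By Step 4 and its mirror image, no leaf is next to $v$ on any track. Also, at most one leaf is nonadjacent to $p_{-1}$, and at most one is nonadjacent to $p_1$. So some leaf $a$ is adjacent to both. By (2) and symmetry, assume that its first neighbor on $P$ is $p_{-1}$.

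Let $b$ be any other leaf adjacent to $p_{-1}$; at least one exists. Rerouting through $a$ and applying (∗∗) shows that $b$ is adjacent to $p_{-2}$. Its last neighbor is not $p_0$, since rerouting would then place it next to $v$. Hence (2) gives $N_P(b)=\{p_{-2},p_{-1},p_0,p_1\}$.

The mirror argument, with $b$ in place of $a$, shows that any leaf other than $b$ that is adjacent to $p_1$ has neighborhood $\{p_{-1},p_0,p_1,p_2\}$ on $P$. The third leaf is adjacent to $p_{-1}$ or $p_1$ by (∗∗), and therefore to both. It then has both of these neighborhoods, which is absurd. ∎

**Theorem 13** (Bruhn and Saito [5]). *In a claw-free graph, two nonadjacent vertices without a common neighbor lie on a common hole, unless a clique separates them.*

**Theorem 14.** *A connected, prime, $S_{1,t,t}$-free graph with no clique cutset is claw-free or has diameter less than $36t+98$.*

*Proof:* Suppose that $x$ is the center of a claw, and put $h=4r+2$.

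First, any two vertices of a hole $C$ are within distance $h$ in $G$. To see this, let $z=g_0,g_1,\dots,g_s=x$ be a shortest path from $C$ to $x$. Suppose some $c\in C$ is at distance at least $2r+2$ from $z$. Then
$$\operatorname{dist}(c,g_j)\ge\max\{j,\ 2r+2-j\}\ge r+1\quad\text{for all }j.$$
Let $o,o'$ be the neighbors of $c$ on $C$. Then $C-c$ is a track through $z$, and every $g_j$ has depth at least $r$. By Lemma 12 and induction, $x$ lies on a track and is not the center of a claw. This contradiction shows that $C\subseteq B_{2r+1}(z)$.

Now suppose there is a shortest path of length $2(2h+r)=36t+98$. Let $o,o'$ be its ends and $m$ its middle vertex. Every vertex of $B=B_{2h}(m)$ has depth at least $r$, so $G[B]$ is claw-free by repeated use of Lemma 12.

Take $u$ on the path at distance $h+1$ from $m$. No hole contains both $m$ and $u$, so by Theorem 13 a clique $K$ separates them in $G[B]$. Choose $K$ minimal. It contains a vertex $k$ of the path between $m$ and $u$, and $k$ has neighbors in two components of $G[B]-K$. Note that $\operatorname{dist}(m,k)\le h$, so $N(k)\subseteq B$.

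Since $G-K$ is connected, it has a path joining two neighbors of $k$ that lie in different components of $G[B]-K$. A shortest such path has no inner vertex adjacent to $k$, so it forms a hole with $k$. The hole leaves $B$, and thus has a vertex at distance more than $h$ from $k$. This is a contradiction. ∎

### 4.2. Performance Analysis

**Theorem 15.** *If $G$ is $S_{1,t,t}$-free and $d\ge36t+98$, then $\rho_d(G)\le(2d+1)/(2d)$.*

*Proof:* Assume that $G$ is critical. By Lemma 2(a) and Theorem 14 it is claw-free, so Theorem 6 applies. ∎

The leg of length $1$ cannot be lengthened. In the next construction, each edge of a regular graph places extra load on one of its two endpoints. In a tree all of this load can be pushed away from the root, so no ball detects the overload.

**Proposition 16.** *For all $d\ge1$ and $\Delta\ge3$, there is an $S_{2,2,2}$-free graph $G$ with $\rho_d(G)\ge3\Delta/(2\Delta+2)$.*

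*Proof:* Let $H$ be a $\Delta$-regular graph with $n$ nodes and girth greater than $2d+3$. For each edge $e=uv$, create vertices $w_e,a_{e,u},a_{e,v}$, and join $a_{e,u}$ to $a_{e,v}$. Put $Q_{e,u}=\{w_e,a_{e,u}\}$. For distinct edges $e,f$ at $u$, join every vertex of $Q_{e,u}$ to every vertex of $Q_{f,u}$. This defines $G$.

The neighbors of $w_e$ lie in pairs $Q_{f,u}$ or $Q_{f,v}$. The neighbors of $a_{e,u}$, except $a_{e,v}$, lie in pairs $Q_{f,u}$. Hence two leaves of any claw form a pair, say $Q_{f,p}$ with $f=pq$. The only neighbor of $a_{f,p}$ not adjacent to $w_f$ is $a_{f,q}$. Every neighbor of $w_f$ not adjacent to $a_{f,p}$ is adjacent to $a_{f,q}$. So the two legs cannot both be extended, and $G$ is $S_{2,2,2}$-free.

Let all demands be $1$. Given an independent set $I$, map $a_{e,u}\in I$ to $u$, and map $w_e\in I$ to an endpoint $u$ of $e$ with $a_{e,u}\notin I$. This map is injective, so $|I|\le n$. Since $G$ has $3\Delta n/2$ vertices, $T^*\ge3\Delta/2$.

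A ball of radius $d$ involves only the edges of a subtree of $H$. Root this tree and color downward with $\Delta+1$ colors. At a node $u$, the pair belonging to the parent edge, if there is one, uses two colors. For each child edge $e=uv$, give both vertices of $Q_{e,u}$ one color not yet used at $u$, and give $a_{e,v}$ any different color. The coloring is proper, so $T_d^*\le\Delta+1$. ∎

**Theorem 17.** *Let $F$ be a graph with $k\ge2$ vertices, and let $c_d(F)$ be the supremum of $\rho_d$ over all $F$-free graphs.*

*(a) If $F$ is a path, then $c_d(F)=1$ for $d\ge k$.*

*(b) If $F=S_{1,i,j}$ with $i\le j$, then $c_d(F)=(2d+1)/(2d)$ for $d\ge36j+98$.*

*(c) If every component of $F$ is a path or some $S_{1,i,j}$, then $c_d(F)=1+O(1/d)$ as $d\to\infty$, with a constant depending on $F$.*

*(d) For every other $F$, one has $c_d(F)\ge1+1/(39k+12)$ for all $d\ge1$.*

*Proof:* (a) Each component of an $F$-free graph has diameter less than $k$.

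(b) Claw-free graphs are $F$-free, and $F$-free graphs are $S_{1,j,j}$-free. Apply Proposition 11 and Theorem 15.

(c) Let $F$ have $m$ components, each an induced subgraph of $S_{1,t,t}$. Let $d$ be so large that $d\ge36t+98$ and $q=\lfloor d/(2m)\rfloor-t\ge2$. In an $F$-free graph $G$, take a maximal family of disjoint induced copies of $S_{1,t,t}$ with no edges between them. It has fewer than $m$ members. If it is empty, use Theorem 15.

Otherwise let $L_i$ be the set of vertices at distance $i$ from the set of centers of these copies. Delete $L_i$, where $t+1\le i\le t+q$. The vertices beyond $L_i$ induce an $S_{1,t,t}$-free graph, by maximality. Each component on the near side is covered by fewer than $m$ balls of radius $i-1$, and so has diameter less than $2mi\le d$. Hence $\rho_d(G-L_i)\le(2d+1)/(2d)$. Lemma 1 gives
$$\rho_d(G)\le\frac{q}{q-1}\cdot\frac{2d+1}{2d}.$$

(d) If $F$ contains an induced $S_{2,2,2}$, Proposition 16 gives $c_d(F)\ge3/2$. Otherwise some component of $F$ is neither a path nor a subdivided claw.

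By Bollobás [3], there are cubic graphs of arbitrarily large girth with $n$ vertices and independence number at most $6n/13$. Take one of girth greater than $\max\{k,2d+1\}$, and subdivide each edge with $2k$ new vertices. Every connected subgraph on at most $k$ vertices is now a path or a subdivided claw, so the graph is $F$-free.

It has $(1+3k)n$ vertices. Subdividing an edge twice raises the independence number by exactly one [22], so its independence number is at most $(6/13+3k/2)n$. Its balls are trees. With all demands equal to $1$, one has $T_d^*=2$ and
$$\rho_d\ge\frac{1+3k}{12/13+3k}=1+\frac1{39k+12}.\qquad∎$$

## 5. Concluding Remarks

The tradeoff between locality and performance found in [16] holds for every claw-free conflict graph, with sharp factor $(2d+1)/(2d)$. In terms of the induced star number, that is, the largest number of leaves of an induced star, this is the exact limit. Claw-free graphs are those with induced star number at most $2$, while the cubic graphs of [3] have induced star number $3$ and force a factor of at least $13/12$ at every radius. Theorem 17 gives the corresponding limit for every single forbidden induced subgraph.

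Several questions remain. The radius $36t+98$ in Theorem 15 has not been optimized. The limit of $c_d(F)$ in case (d) of Theorem 17 is not determined here, even for $F=S_{2,2,2}$. Finally, the results concern the admission decision only, and it would be of interest to construct schedules with the same guarantee by local computation.
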